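# Coding Across Segments in Erasure-coded Video Storage: Asymptotic Limits on the Stall Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each segment of a video is erasure-coded separately and read from $k$ servers, playback waits for the slowest of $k$ queues. Al-Abbasi and Aggarwal bounded the resulting stall duration. We ask how far it can be reduced by changing the code. We keep their Poisson requests, FIFO servers and probabilistic scheduling. We allow any code, linear or not, that stores equal amounts on $n$ servers and recovers the video from any $k$.

The results assume identical servers, random placement and finitely many video lengths. They hold as $k\to\infty$ at fixed load, with at least $k^5$ servers and $\Omega(k^4)$ segments per video. Time is scaled so that the waiting time at one server has a limiting distribution $F$, and the start-up delay $d>0$ is fixed and avoids finitely many values.

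With separate coding, the mean stall duration grows like $\log k$ and the stall probability tends to one. The best code of the same size has bounded mean stall duration, and we find its limit. If the code may add the equivalent of $R$ seconds of video, both metrics can be driven to zero when $R>R^*=\int_d^\infty(1-F)/F$, and neither can when $R<R^*$. Above this threshold we find their exact decay exponent. With no limit on $R$, the optimum of both is $(1-F(d))^k\exp((c+o(1))\log^2k)$ for an explicit $c>0$. Priority-encoding codes attain it with vanishing relative overhead.

## I. Introduction

Erasure codes protect stored video more cheaply than replication, but a viewer must then read from several servers. Al-Abbasi and Aggarwal [1] studied the effect on two quality of experience (QoE) metrics: the mean stall duration and the stall duration tail probability. In their system each segment is encoded with an $(n,k)$ maximum distance separable (MDS) code, and each request joins $k$ first-in-first-out (FIFO) queues. They derived upper bounds on both metrics and optimized these over placement and access.

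Their bound on the mean grows at least like $\log k$. This growth comes from the code, since the first segment needs a chunk from all $k$ queues. For a file download with equal shares of minimum size, waiting for all $k$ is unavoidable. A viewer, however, needs only the opening of the video at first. Its early segments could be made decodable from whichever few servers respond first, at a cost in storage. The added data also lengthens every queue, so more protection is not always better.

This paper studies that tradeoff over all codes with equal shares. We consider identical servers, random placement and finitely many video lengths, in the limit of large $k$ with many servers and long videos specified in Section III. Let $F$ be the limiting waiting time distribution at one server, $\bar F=1-F$, and $\theta$ the decay rate of $\bar F$. Let $d$ be the start-up delay, and let $R$ be the overhead of the code in seconds of video. We prove the following.

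- With the code of [1], the mean stall duration is $(1+o(1))\theta^{-1}\log k$ and the stall probability tends to one. Among codes with no overhead, striping consecutive blocks is asymptotically optimal, and its mean stall duration is bounded (Theorem 1).
- There is a sharp threshold $R^*=\int_d^\infty \bar F(w)/F(w)\,dw$. Below it, both metrics stay bounded away from zero for every code. When $R$ exceeds $R^*$ by at least a constant, the optimum of both is (Theorem 2)
$$\exp\Big(-(1+o(1))\,k\min\Big\{\frac{\theta(R-R^*)}{\log k},\ \log\frac1{\bar F(d)}\Big\}\Big).$$
- With unlimited overhead, the optimum of both is $\bar F(d)^k\exp((c+o(1))\log^2k)$. We find $c$, and we find to first order the least overhead that attains this value. That overhead is a fraction $\Theta(k^{-1}\log^2k)$ of the video (Theorem 3).

The factor $\bar F(d)^k$ is the probability that $k$ independent queues are all late. So, to first order in the exponent, a code with vanishing relative overhead replaces the slowest of $k$ queues by the fastest.

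Section II reviews earlier work and Section III gives the model. Section IV compares the queues with independent ones. Section V treats codes without overhead, Section VI gives the general lower bounds, and Section VII gives the codes that meet them. Section VIII evaluates the constants in an example, and Section IX concludes. Proofs are in the appendices.

## II. Related Work

*Latency and Stalls in Erasure-coded Storage:* Probabilistic scheduling was introduced for downloads in [2] and applied to streaming in [1]. Later work adds the choice of video quality [3] and content delivery caches [4]; see also the monograph [5]. These works bound the stall duration for a given storage format. We are not aware of an earlier lower bound over all codes in this model.

Wang et al. [6] showed that $k=o(m^{1/4})$ out of $m$ randomly accessed queues are asymptotically independent in total variation. For exponential service they obtained a download time of order $\log k$, of which Theorem 1(a) is the streaming counterpart. Lemma 2 uses their idea of setting aside the requests that visit two or more of the $k$ queues. Our other results concern exponentially small probabilities, so they need a multiplicative comparison in place of total variation.

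*Priority Encoding:* Protecting different parts of a message with MDS codes of different dimensions is the priority encoding of Albanese et al. [7]. It is also known as symmetrical multilevel diversity coding [8]. Those papers prove, by subset entropy inequalities, that it is optimal when every set of a given size must decode a given part. Our codes belong to this family, and Lemma 3 is their converse argument with decoding failures allowed.

Priority encoding has been used for on-demand streaming over lossy networks [9], and layered codes have been used against stragglers in distributed computing [10]. Special treatment of the opening of a video is familiar from prefix caching [11]. In our problem the decoding sets are not prescribed, and the code changes the delays that it must tolerate. What is new here is the threshold, the exponent and the second-order limit that result, each with matching bounds.

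## III. System Model

### A. Servers and Requests

There are $m$ identical servers and $r$ classes of videos. A video of class $i$ has $L_i$ segments $G_1,\dots,G_{L_i}$. Each segment plays for $\tau$ seconds and has the size of $k$ chunks. A chunk consists of at least $k^2$ symbols from a finite field with at least $n$ elements. Each video is stored as $n\ge k$ coded strings on $n$ different servers.

Requests form a Poisson process of rate $\lambda m/k$, and each is of class $i$ with probability $p_i>0$. A request selects $k$ of the $n$ strings by probabilistic scheduling. That is, the designer chooses the selection probabilities, and they do not depend on the queues.

We model random placement as follows. Given the class and the selected strings, the servers holding them form a uniformly random $k$-tuple of distinct servers, independently for each request. This is the dispatch model of [6]. It is exact if each class contains one equally popular video for every possible placement. Each server then receives requests at rate $\lambda$.

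As in [1], a server handles requests in FIFO order and sends its whole string for each, one chunk after another. Chunk service times are independent. Each is a shift $\beta\ge0$ plus an exponential variable of rate $\alpha$, and has mean $\mu=\beta+1/\alpha$.

### B. Codes and Stall Duration

A *code* specifies, for each class $i$, a map from videos to $n$ strings of $L_i+\Delta_i$ chunks each, such that any $k$ strings determine the video. The map is otherwise arbitrary. Together, $k$ strings have the size of $L_i+\Delta_i$ segments, so we call $R_i=\Delta_i\tau\ge0$ the *overhead*. Codes that overload the servers are excluded. The *segmentwise code* of [1] applies an $(n,k)$ MDS code to each segment and has no overhead.

Consider a request that arrives at time $0$ in steady state. Let $D^{(q)}$ be the first time at which $G_q$ is a function of the chunks received. The playback recursion of [1] gives the stall duration
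$$\Gamma=\max_{q}\big(D^{(q)}-d-(q-1)\tau\big)^+. \tag{1}$$

Throughout, $\Psi$ stands for either of the metrics $\mathbb E[\Gamma]$ and $\Pr(\Gamma>0)$. The tail probability $\Pr(\Gamma>x)$ is the second metric with $d$ replaced by $d+x$. We write $\Psi_k(R)$ for the infimum of $\Psi$ over all selection probabilities and all codes with $\max_iR_i\le R$.

### C. Scaling

We let $k\to\infty$ with
$$m\ge k^5,\qquad \mu=O(k^{-4}), \tag{2}$$
and with any $n$ between $k$ and $m$. The quantities $r$, $\lambda$, $p_i$, $d$ and
$$s_i=L_i\mu,\qquad b=\frac{\tau}{k\mu}$$
stay fixed. Here $s_i$ is the mean time one server spends on a video without overhead, and $b$ is the ratio of a server's bandwidth to the video bit rate. We assume
$$\rho=\lambda\sum_ip_is_i<1,\qquad b\ge1,\qquad d>0,\qquad d\notin\{s_1,\dots,s_r\}. \tag{3}$$

Thus time is measured on the scale of the queueing delay. On this scale a video plays for $kbs_i$ seconds, and overhead $R_i$ adds $R_i/(kb)$ to its mean service time. We put $T=kb\max_is_i$.

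All results below assume this section, and asymptotic estimates are for large $k$. Constants may depend on the fixed parameters, and logarithms are natural. A quantity is *negligible* if it is $O(e^{-ck^2})$ for some $c>0$.

## IV. Waiting and Download Times

### A. A Single Server

Let $S$ equal $s_i$ with probability $p_i$, and let $\sigma=1+\max_is_i$. For $(a,\varepsilon)$ near $(\lambda,0)$, let $F_{a,\varepsilon}$ be the stationary waiting time distribution of the M/G/1 queue with arrival rate $a$ and service time $S+\varepsilon$. Put $\ell_{a,\varepsilon}=-\log\bar F_{a,\varepsilon}$. Let $\theta_{a,\varepsilon}$ be the positive root $z$ of $a(\mathbb E e^{z(S+\varepsilon)}-1)=z$. We omit the subscripts at $(\lambda,0)$.

**Lemma 1.** *(a) The functions $\theta_{a,\varepsilon}$ and $F_{a,\varepsilon}(w)$, $w>0$, are jointly continuous in their arguments. For $w\ge0$,*
$$e^{-\theta_{a,\varepsilon}(w+\sigma)}\le\bar F_{a,\varepsilon}(w)\le e^{-\theta_{a,\varepsilon}w}. \tag{4}$$

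*(b) The function $\ell_{a,\varepsilon}(w)$ is continuously differentiable near $(\lambda,0,d)$. At that point,*
$$h:=\partial_w\ell>0,\qquad \kappa:=-\partial_\varepsilon\ell/h\ge1 .$$
*If $d<\min_is_i$, then $F(d)=(1-\rho)e^{\lambda d}$ and $\kappa=1/(1-\rho)$.*

*Proof.* See Appendix A. ∎

Besides $\theta$, $h$ and $\kappa$, the results involve the constants
$$I=-\log\bar F(d),\qquad R^*=\int_d^\infty\frac{\bar F(w)}{F(w)}\,dw. \tag{5}$$
The integral is finite by (4) and $F\ge1-\rho$.

### B. The $k$ Servers of a Request

Label the servers of our request $1,\dots,k$, and let $W_1,\dots,W_k$ be its waiting times. These are dependent, because earlier requests may have visited several of the servers. For a sequence $\varepsilon=\varepsilon_k\ge0$ tending to zero, put
$$F^-=F_{\lambda(1-1/k),\,\varepsilon-1/k},\qquad F^+=F_{\lambda,\,\varepsilon+1/k},$$
and define $\ell^\pm$ and $\theta^\pm$ in the same way. Let
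$$\mathrm{KL}(y,p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}.$$

**Lemma 2.** *(a) Suppose that $R_i\ge kb\varepsilon$ for all $i$. There are independent variables $V_j^-$ with distribution $F^-$ such that, outside an event of negligible probability, $W_j\ge V_j^-$ for all $j$.*

*(b) Suppose that $R_i\le kb\varepsilon$ for all $i$. There are variables $V_j^+$ with $\Pr(V_j^+>w)\le\bar F^+(w)$ and the following properties. Outside an event of negligible probability, for all $j$ and $v$, we have $W_j\le V_j^+$ and the $v$th chunk from server $j$ arrives by time $V_j^++v\mu+1/k$. The exceptional event contributes a negligible amount to $\mathbb E[\Gamma]$. There is a constant $C$ such that, for $w\ge0$ and $\bar F^+(w)\le y<1$,*
$$\Pr\big(\#\{j:V_j^+>w\}\ge yk\big)\le Ce^{-k\,\mathrm{KL}(y,\bar F^+(w))}. \tag{6}$$

*Both parts hold conditionally on the class of the request and the strings it selects.*

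*Proof.* See Appendix B. ∎

## V. Stall Duration without Overhead

The *striped code* cuts the video into $k$ consecutive blocks of $L_i$ chunks and applies a systematic $(n,k)$ MDS code to the blocks. Requests read the $k$ systematic strings. This code has the same size and fault tolerance as the segmentwise code. Define
$$P_0(x)=1-\sum_ip_i\prod_{j\ge0}F(d+x+jbs_i).$$

**Theorem 1.** *Under the assumptions of Section III, the following hold.*

*(a) The segmentwise code has $\Pr(\Gamma>0)\to1$ and $\mathbb E[\Gamma]=(1+o(1))\theta^{-1}\log k$.*

*(b) Over all codes without overhead, the least stall probability tends to $P_0(0)$, and the least mean stall duration tends to $\int_0^\infty P_0(x)\,dx<\infty$. The striped code attains both limits.*

*Proof.* See Appendix C. ∎

By part (a), no sharper analysis can remove the $\log k$ from the bound of [1] in this setting. By part (b), another code of the same size removes it. Without overhead, however, some particular server is always indispensable for the first segment.

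## VI. Lower Bounds for Arbitrary Codes

Fix a class, with $L$ segments and overhead $R$, and a selection of $k$ strings $U_1,\dots,U_k$. We use two kinds of random subset $B(a)$ of $\{1,\dots,k\}$. The *binomial* kind contains each index independently with probability $a$. The *uniform* kind, defined when $ak$ is an integer, is a uniformly random set of size $ak$.

**Lemma 3.** *Fix either kind. Let $Q\le L$ and $0<a_1\le\dots\le a_Q\le1$. Let $\phi_q$ be the probability that $G_q$ is not a function of the strings indexed by $B(a_q)$. Then*
$$R\ge\tau\sum_{q\le Q}\Big(\frac{1-\phi_q}{a_q}-1\Big).$$

*Proof.* See Appendix D. ∎

We apply this to the servers that have responded by each deadline. Take $\varepsilon=0$ in Lemma 2(a), which is allowed for every code. For $x\ge0$ put $t_q=d+x+(q-1)\tau$. Let $\delta>0$ be at least the probability of the exceptional event plus the probability of $\Gamma>x$, given the class and the selection.

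**Corollary 1.** *For every $Q\le L$,*
$$R\ge\tau\sum_{q\le Q}\Big(\frac{1-\delta}{F^-(t_q)}-1\Big). \tag{7}$$
*Suppose that integers $1\le l_1\le\dots\le l_Q\le k$ satisfy*
$$\Pr\big(\mathrm{Bin}(k,F^-(t_q))\le l_q\big)\ge k^3\delta\quad\text{for all }q\le Q. \tag{8}$$
*Then*
$$R\ge\tau\sum_{q\le Q}\Big(\frac k{l_q}-1\Big)-O(1/k). \tag{9}$$

*Proof.* If $\Gamma\le x$ and the exceptional event does not occur, then $G_q$ is a function of the strings in $\{j:V_j^-\le t_q\}$. This is a binomial subset with parameter $F^-(t_q)$, and it fails to determine $G_q$ with probability at most $\delta$. Lemma 3 gives (7).

Given its size, a binomial subset is uniform. The failure probability of a uniform subset is nonincreasing in its size. Hence (8) implies that a uniform subset of size $l_q$ fails with probability $\phi_q\le k^{-3}$. Lemma 3 gives (9), because $\tau\sum_q\phi_qk/l_q\le Tk^{-2}$. ∎

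For both metrics,
$$\Pr(\Gamma>x)\le\Psi/x\qquad(0<x\le1). \tag{10}$$
By averaging, some class has a selection whose conditional probability of $\Gamma>x$ is at most $\Pr(\Gamma>x)$. Every class $i$ has one for which it is at most $\Pr(\Gamma>x)/p_i$.

Corollary 1 says that rare stalls require overhead. A second bound shows what overhead costs. Every code has $\Gamma\ge\min_jW_j-d$. Suppose that $R_i\ge kb\varepsilon$ for all $i$, with $0\le\varepsilon\to0$. By (10) and Lemma 2(a), $k\Psi$ is at least $\bar F^-(d+1/k)^k$ minus a negligible term. Lemma 1(b) now gives
$$\log\Psi\ge-kI+(\kappa h-o(1))\,k\varepsilon-O(\log k). \tag{11}$$

## VII. Proposed Codes and the Optimal Tradeoff

### A. Proposed Codes

We encode segment $q$ with an $(n,l_q)$ Reed–Solomon code. The dimensions $l_q$ are chosen so that every level fails with probability $O(e^{-kE})$, for a target exponent $E$.

Fix a sequence $0\le\varepsilon\to0$, which determines $F^+$. Put
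$$l_0=\lceil\sqrt{\log k}\,\rceil,\qquad \gamma=\frac2{bl_0},\qquad w_0=d-\frac2k,\qquad E_{\max}=\mathrm{KL}\Big(1-\frac{l_0}k,\bar F^+(w_0)\Big).$$
Then $\gamma\to0$ and $E_{\max}\to I$. Let $0<E\le E_{\max}$. For $w\ge w_0$, let $y(w)$ be the solution of
$$\mathrm{KL}(y,\bar F^+(w))=E,\qquad y>\bar F^+(w).$$
For $y>p$, the function $\mathrm{KL}(y,p)$ increases in $y$ and decreases in $p$. So $y(w)$ exists, is nonincreasing, and is at most $1-l_0/k$. For $q\ge1$ set
$$w_q=w_0+(1-\gamma)(q-1)\tau,\qquad l_q=\lfloor(1-y(w_q))k\rfloor+1. \tag{12}$$
Then $l_0<l_1\le l_2\le\dots\le k$.

Split segment $q$ into $l_q$ equal parts, padded to whole symbols, and encode these into $n$ pieces. Each string holds one piece of every segment in playback order, and is padded to a whole number of chunks. Any $k$ strings determine the video. We call this the *layered code*, and we define
$$\Phi=\int_{w_0}^{w_0+T}\frac{y(w)}{1-y(w)}\,dw.$$

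**Lemma 4.** *The layered code has $\max_iR_i\le(1+o(1))\Phi+o(1)$. If $\max_iR_i\le kb\varepsilon$, then $\Psi=O(k^3e^{-kE})$ for all selection probabilities.*

*Proof.* See Appendix E. ∎

**Lemma 5.** *(a) If $\limsup E<I$, then $\Phi\le R^*+o(1)+(1+o(1))\,\theta^{-1}E\log k$.*

*(b) If $E=E_{\max}$, then $\Phi\le(1+o(1))\log^2k/(2h)$.*

*Proof.* See Appendix F. ∎

The three terms have different causes. At time $w$, a fraction $F(w)$ of the servers has typically responded, and matching this fraction costs $R^*$. About $kE/(\theta w)$ servers may still be silent at a late time $w$, and guarding against them costs $\theta^{-1}E\log k$. Decoding from the first few servers to respond costs $\log^2k/(2h)$. The next two theorems show that no code avoids any of these costs.

### B. The Threshold and the Exponent

**Theorem 2.** *Under the assumptions of Section III, the following hold for both metrics.*

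*(a) If $R<R^*$ is fixed, then $\liminf_k\Psi_k(R)>0$.*

*(b) For any sequence of budgets $R(k)$ with $\liminf_kR(k)>R^*$,*
$$-\log\Psi_k(R(k))=(1+o(1))\,k\min\Big\{\frac{\theta\,(R(k)-R^*)}{\log k},\ I\Big\}.$$

*Proof.* See Appendix G. ∎

A fixed overhead above $R^*$ therefore gives decay $e^{-\Theta(k/\log k)}$. Exponential decay requires overhead of order $\log k$.

### C. Unlimited Overhead

**Theorem 3.** *Under the assumptions of Section III, both metrics satisfy*
$$\Psi_k(\infty)=\bar F(d)^k\exp\Big(\Big(\frac{\kappa}{2b}+o(1)\Big)\log^2k\Big).$$
*Layered codes attain this with overhead $(1+o(1))\log^2k/(2h)$. Conversely, every sequence of codes with $\Psi\le\bar F(d)^ke^{O(\log^2k)}$ has $R_i\ge(1-o(1))\log^2k/(2h)$ for every class $i$.*

*Proof.* See Appendix H. ∎

The second factor is the price of the load that the code itself adds. When $d<\min_is_i$, the constant $\kappa/(2b)$ equals $1/(2b(1-\rho))$.

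## VIII. Numerical Example

We evaluate the limiting constants in one case. These are not simulation results, and we make no claim about accuracy at a particular $k$.

Take one class with $s_1=1$, $\lambda=1/2$ and $d=1/2$. Take $b=16$, which lies within the range of the servers used in [1]. Lemma 1 gives
$$\bar F(d)\approx0.358,\quad I\approx1.027,\quad h\approx0.897,\quad \theta\approx1.256,\quad \kappa=2.$$
The mean waiting time is $1/2$, so $\int_d^\infty\bar F=e^{1/4}-1\approx0.284$. Hence $0.28<R^*<0.45$.

The segmentwise code has mean stall duration about $0.80\log k$. The best code without overhead has limiting mean about $0.284$ and stall probability about $0.358$. Adding $0.45$ seconds of data to a video of $16k$ seconds makes both metrics tend to zero. The best possible value is $\bar F(d)^k\exp((1/16+o(1))\log^2k)$, and it requires about $0.56\log^2k$ seconds of overhead.

## IX. Conclusions

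For identical, randomly accessed FIFO servers and the scaling of Section III, the stalls analyzed in [1] are mostly due to coding each segment separately. Over all codes with equal shares, we found the optimum without overhead, the overhead at which stalls disappear, the decay exponent above that threshold, and the optimum with unlimited overhead.

The exact behavior for $0<R\le R^*$ is not determined here. We have not optimized the powers of $k$ in (2). Heterogeneous servers, unequal shares, heavy-tailed video lengths, and policies that observe the queues or cancel requests lie outside these results.

## Appendix A: Proof of Lemma 1

Let $Y(t)$ be the work arriving in $[-t,0)$. The stationary waiting time is
$$W=\sup_{t\ge0}\,(Y(t)-t). \tag{13}$$
The root $\theta'=\theta_{a,\varepsilon}$ is a simple zero of a smooth convex function, so it is continuous in $(a,\varepsilon)$.

For (4) we follow Kingman [12]. The martingale $e^{\theta'(Y(t)-t)}$ has mean one and tends to zero. When $Y(t)-t$ first exceeds $w$, the martingale lies between $e^{\theta'w}$ and $e^{\theta'(w+\sigma)}$. Optional stopping gives both bounds.

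By the Pollaczek–Khinchine formula, the Laplace transform of the function $F_{a,\varepsilon}$ is
$$\frac{1-a(\mathbb ES+\varepsilon)}{z-a+a\,\mathbb Ee^{-z(S+\varepsilon)}}.$$
Expand it as a geometric series for large $z$ and invert. With $\Sigma_j$ the sum of $j$ independent copies of $S+\varepsilon$, this gives
$$F_{a,\varepsilon}(w)=\big(1-a(\mathbb ES+\varepsilon)\big)\sum_{j\ge0}\frac{(-a)^j}{j!}\,\mathbb E\big[(w-\Sigma_j)^je^{a(w-\Sigma_j)};\ \Sigma_j\le w\big].$$
Locally this is a finite sum. For $w>0$, every term is continuous. Every term is also continuously differentiable, except the term $j=1$ at $w=s_i+\varepsilon$. This proves the regularity claims. If $d<\min_is_i$, only $j=0$ contributes near $d$, which gives the stated values of $F(d)$ and $\kappa$.

The level-crossing identity gives $F'(d)=\lambda\Pr(W\le d<W+S)$, with $S$ independent of $W$. The variable $W$ is a geometric sum of variables with positive density on $(0,\max_is_i)$, so its support is $[0,\infty)$. Hence $h>0$.

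Finally, adding $\varepsilon>0$ to all service times raises any positive value of (13) by at least $\varepsilon$. So $\bar F_{\lambda,\varepsilon}(d)\ge\bar F(d-\varepsilon)$, which gives $\kappa\ge1$. ∎

## Appendix B: Proof of Lemma 2

Poisson arrivals see the stationary workloads. These are independent of the class, strings and servers of our request, and their law is symmetric in the servers. So we may condition on all three and use (13) at each server.

*Service times.* A chunk time $X$ satisfies $\mathbb Ee^{z(X-\mu)}\le e^{z^2\mu^2}$ for $|z|\mu\le1/2$. Apply Doob's maximal inequality with $z=\pm ck^3$. In a run of at most $\sigma/\mu$ chunks, the probability that some partial sum differs from its mean by more than $1/k$ is at most
$$2\exp(-ck^2+c^2\sigma k^6\mu).$$
By (2), this is negligible for small $c$. On average the $k$ servers receive $\lambda k^3$ tasks during $[-k^2,0)$. So, outside an event of negligible probability, the estimate holds for the first $\sigma/\mu$ chunks of each of these tasks and of the $k$ tasks of our request.

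*The distant past.* Consider an input $Y$ whose rate tends to $\lambda$ and whose service time has moment generating function at $\theta/2$ tending to that of $S$. Then $e^{\theta(Y(t)-t)/2}$ is a supermartingale with mean at most $e^{-ct}$. So $Y(t)<t$ for all $t\ge k^2$, except with negligible probability. In that case (13) may be restricted to $t\le k^2$.

*Part (a).* The requests that visit $j$ and no other server in $\{1,\dots,k\}$ form independent Poisson processes for $j=1,\dots,k$. Each has rate at least
$$\lambda\Big(1-\frac{(k-1)^2}{m-1}\Big)\ge\lambda(1-1/k).$$
Thin them to rate $\lambda(1-1/k)$, and give each class $i$ task the service time $s_i+\varepsilon-1/k$. Let $V_j^-$ be (13) for this input. These variables are independent with distribution $F^-$. Outside an event of negligible probability, they are determined by the last $k^2$ seconds, and in that period the true service times are at least the assigned ones. Hence $W_j\ge V_j^-$.

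*Part (b).* Give every class $i$ task the service time $s_i+\varepsilon+1/k$. Let $V_j^+$ be (13) for this input, restricted to $t\le k^2$. Its tail is at most $\bar F^+$. The two preliminary estimates, applied to the true input, give $W_j\le V_j^+$ and the bound on chunk arrival times.

The supermartingale also gives $\Pr(W_j>w)\le e^{-\theta w/2}$. Since $\Gamma$ is at most the sum of the $k$ waiting and service times, $\mathbb E[\Gamma^2]=O(k^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes negligibly to $\mathbb E[\Gamma]$.

It remains to prove (6). Let $Z_j$ count the requests in $[-k^2,0)$ that visit $j$ and at least one other of the $k$ servers. Define $V_j'$ like $V_j^+$, but without these requests. Then $V_j^+\le V_j'+\sigma Z_j$. The $V_j'$ are independent of one another and of $(Z_1,\dots,Z_k)$, and their tails are at most $\bar F^+$.

Put $K=e^{2\theta\sigma}$ and $p=\bar F^+(w)$. By (4) and $\theta^+\le\theta$, we have $\bar F^+(w-\sigma z)\le K^zp$ for every integer $z\ge0$. So for every set $J$ of these servers,
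$$\Pr(V_j^+>w\text{ for all }j\in J)\le p^{|J|}\,\mathbb EK^{Z_1+\dots+Z_k}.$$
Requests that visit exactly $t$ of the $k$ servers have rate
$$\nu_t\le\frac{\lambda m}k\binom kt\Big(\frac km\Big)^t\le\frac{\lambda m}k\Big(\frac{k^2}m\Big)^t.$$
Therefore
$$\mathbb EK^{Z_1+\dots+Z_k}=\exp\Big(k^2\sum_{t\ge2}\nu_t(K^t-1)\Big)\le\exp(2\lambda K^2k^5/m)\le e^{2\lambda K^2}=:C.$$

Let $N=\#\{j:V_j^+>w\}$. As in [13], for $z\ge1$,
$$\mathbb Ez^N=\sum_J(z-1)^{|J|}\Pr(V_j^+>w\text{ for all }j\in J)\le C(1+(z-1)p)^k.$$
Markov's inequality with $z=y(1-p)/(p(1-y))$ gives (6). ∎

## Appendix C: Proof of Theorem 1

Both parts of Lemma 2 apply with $\varepsilon=0$. Inequalities involving $V_j^\pm$ are understood outside the exceptional events.

*Part (a).* The first segment needs all $k$ servers, and $\mu\le\tau$. Hence
$$\max_jV_j^--d\le\Gamma\le\max_jV_j^++\mu+1/k.$$
For each $\eta>0$, independence and (4) give $\max_jV_j^-\ge(1-\eta)\theta^{-1}\log k$ with probability tending to one. A union bound and (4) give $\mathbb E\max_jV_j^+\le(1+\log k)/\theta^+$. Both claims follow.

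*Part (b), lower bound.* Fix a class $i$ and a selection. Without overhead, the map from the video to $(U_1,\dots,U_k)$ is a bijection onto a product set. Regard $(G_1,\dots,G_q)$ as a function on that product, and let $N_q$ be the set of coordinates on which it depends. A set of strings determines these segments only if it contains $N_q$. The sets $N_q$ increase with $q$, and counting values gives $|N_q|L_i\ge qk$.

Number the strings in the order in which they enter these sets. This order does not depend on the queues. String $j$ belongs to $N_q$ for $q=\lfloor(j-1)L_i/k\rfloor+1$, and this $q$ satisfies $(q-1)\tau\le(j-1)bs_i$. By (1),
$$\Gamma\ge\max_{j\le k}\big(V_j^--d-(j-1)bs_i\big).$$
So $\liminf\Pr(\Gamma>x)\ge P_0(x)$ for every sequence of codes without overhead. Fatou's lemma gives the bound on the mean.

*Part (b), upper bound.* In the striped code, the $v$th chunk of string $j$ is chunk $(j-1)L_i+v$ of the video. Its deadline is at least $d+(j-1)bs_i+vb\mu-\tau$. Since $b\ge1$ and $\tau=O(k^{-3})$,
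$$\Gamma\le\max_{j\le k}\big(V_j^+-d-(j-1)bs_i+2/k\big)^+.$$
For fixed $j$ and $w>0$, the probability of $V_j^-\le w<V_j^+$ is at most $\bar F^+(w)-\bar F^-(w)+o(1)$, which tends to zero. So any fixed number of the $V_j^+$ converge jointly to independent variables with distribution $F$.

By (4), the $j$th term of the maximum exceeds $x$ with probability at most $e^{-\theta(x+(j-1)bs_i)/2}$. This is summable in $j$ and integrable in $x$. Dominated convergence gives both limits and shows that they are finite. ∎

## Appendix D: Proof of Lemma 3

Let the segments be independent and uniform, and measure entropy in units of one segment. Write $U_B=(U_j)_{j\in B}$. Put $a_q=1$ and $\phi_q=0$ for $Q<q\le L$, which is valid because the $k$ strings determine the video. Define
$$g(a,q)=\frac1a\,\mathbb E_B\,H(U_B\mid G_1,\dots,G_q),\qquad B=B(a).$$

First, $g(a,q)$ is nonincreasing in $a$. This is Shearer's inequality [14], whose proof we recall. For $a\le a'$, either kind of subset can be coupled so that $B=B(a)$ lies in $B'=B(a')$ and, given $B'$, contains each of its elements with probability $a/a'$. For any variable $Z$, the chain rule gives
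$$H(U_B\mid Z)\ge\sum_{j\in B}H\big(U_j\mid U_{B'\cap\{1,\dots,j-1\}},Z\big).$$
Given $B'$, the right side has mean $(a/a')H(U_{B'}\mid Z)$. This proves the monotonicity.

Second,
$$H(U_B\mid G_{<q})-H(U_B\mid G_{\le q})=1-H(G_q\mid U_B,G_{<q}).$$
This is nonnegative, and it equals $1$ when $U_B$ determines $G_q$. Hence
$$g(a_q,q-1)-g(a_q,q)\ge(1-\phi_q)/a_q.$$
Sum over $q$, using $g(a_q,q)\ge g(a_{q+1},q)$ and $g\ge0$. We obtain
$$\sum_{q\le L}\frac{1-\phi_q}{a_q}\le g(a_1,0)\le\sum_jH(U_j)\le L+\frac R\tau.$$
Subtract $L$ and multiply by $\tau$. ∎

## Appendix E: Proof of Lemma 4

*Overhead.* A piece of segment $q$ occupies at most $k/l_q+k^{-2}$ chunks. By (12), $k/l_q-1\le y(w_q)/(1-y(w_q))$. The right side is nonincreasing in $q$ and is at most $k$. Comparing the sum with an integral gives
$$R_i\le\frac{\Phi}{1-\gamma}+k\tau+\frac T{k^2}+\tau=(1+o(1))\Phi+o(1).$$

*Stalls.* If $\max_iR_i\le kb\varepsilon$, then Lemma 2(b) applies. Work outside its exceptional event. The piece of segment $q$ lies within the first $2qk/l_0+1$ chunks of its string. Since $k\mu=\tau/b$, server $j$ delivers it by time
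$$V_j^++\gamma q\tau+\mu+1/k\le V_j^++\gamma(q-1)\tau+2/k.$$
If $V_j^+\le w_q$, this is at most the deadline $d+(q-1)\tau$. So $\Gamma=0$ provided that, for every $q$, at least $l_q$ servers have $V_j^+\le w_q$.

Because $w_q$ increases, it is enough to check the first $q$ with each value of $l_q$. There are at most $k$ such values. If the condition fails at $q$, then at least $y(w_q)k$ servers have $V_j^+>w_q$. By (6), this has probability at most $Ce^{-kE}$. Since $E$ is bounded, negligible terms are absorbed, and $\Pr(\Gamma>0)=O(ke^{-kE})$.

Outside the exceptional event, $\Gamma\le\max_jV_j^++\sigma+1$. So $\mathbb E(\Gamma-k^2)^+$ is negligible by (4). Finally,
$$\mathbb E[\Gamma]\le k^2\Pr(\Gamma>0)+\mathbb E(\Gamma-k^2)^+=O(k^3e^{-kE}).$$
∎

## Appendix F: Proof of Lemma 5

Fix a small $\eta>0$, and write $p=\bar F^+(w)$ and $y=y(w)$. We have $\mathrm{KL}(y,p)\ge y\log(y/(ep))$. If $y\ge ep^\eta$, this gives $E\ge(1-\eta)y\log(1/p)$. In either case, (4) yields
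$$y(w)\le e^{1-\eta\theta^+w}+\frac{E}{(1-\eta)\theta^+w}. \tag{14}$$

*Part (a).* Choose a constant $A>d+1$ such that the right side of (14) is at most $\eta$ on $[A,\infty)$, and its first term has integral at most $\eta$ there. Since $T=O(k)$, the range $w\ge A$ contributes to $\Phi$ at most
$$\frac\eta{1-\eta}+\frac{(1+o(1))\,E\log k}{(1-\eta)^2\,\theta}.$$

Since $\limsup E<I$, we have $y(w)\le y(w_0)\le1-c$ for a constant $c>0$. Pinsker's inequality gives $y-p\le\sqrt E$. Hence
$$\frac y{1-y}\le\frac p{1-p}+\frac{\sqrt E}{c^2}.$$
By Lemma 1(a), the range $[w_0,A]$ contributes at most $R^*+o(1)+A\sqrt E/c^2$. The last term is at most $\eta+A^2E/(4\eta c^4)=\eta+o(E\log k)$. Since $\eta$ is arbitrary, part (a) follows.

*Part (b).* For any $p$ and $z$ in $(0,1)$,
$$\mathrm{KL}(1-z,p)\ge(1-z)\log(1/p)-z-z\log(1/z). \tag{15}$$
Put $z(u)=1-y(w_0+u)$. Since $E_{\max}\le\ell^+(w_0)$, inequality (15) gives
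$$\ell^+(w_0+u)-\ell^+(w_0)\le z(u)\big(\ell^+(w_0+u)+1+\log(1/z(u))\big).$$
By Lemma 1(b), there is a constant $\zeta\in(0,1)$ such that, for $0<u\le\zeta$,
$$(1-\eta)hu\le z(u)\big(I+2+\log(1/z(u))\big).$$

The function $z(I+2+\log(1/z))$ increases on $(0,1]$. At $z=(1-2\eta)hu/\log(1/u)$, its value is asymptotic to $(1-2\eta)hu$ as $u\to0$. After decreasing $\zeta$, we therefore have
$$z(u)\ge\frac{(1-2\eta)hu}{\log(1/u)}\qquad(0<u\le\zeta).$$
Also $z(u)\ge1/k$ for all $u$. So the range $u\le\zeta$ contributes to $\Phi$ at most
$$1+\int_{1/k}^\zeta\frac{\log(1/u)}{(1-2\eta)hu}\,du\le1+\frac{\log^2k}{2(1-2\eta)h}.$$
For $u\ge\zeta$, the function $z(u)$ is bounded below by a positive constant. By (14), this range contributes $O(\log k)$. Since $\eta$ is arbitrary, part (b) follows. ∎

## Appendix G: Proof of Theorem 2

*Part (a).* Choose $x\in(0,1]$ and a finite $A$ with $\int_{d+x}^A\bar F/F>R$. Suppose that $\Psi\to0$ along a subsequence of codes with overhead at most $R$. By (10), Corollary 1 applies to some class and selection with $\delta\to0$. Take $Q$ maximal with $t_Q\le A$. The right side of (7) then tends to $\int_{d+x}^A\bar F/F$, a contradiction.

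For part (b), put
$$E_k=\min\{\theta(R(k)-R^*)/\log k,\ I\}.$$
Then $E_k\ge c/\log k$ for some $c>0$. Fix $\xi\in(0,1)$.

*Achievability.* Let $\bar R=R^*+\theta^{-1}E_k\log k$. Then $\bar R\le R(k)$ and $\bar R=O(\log k)$. Use the layered code with $\varepsilon=\bar R/(kb)$ and $E=(1-\xi)E_k$. By Lemmas 4 and 5(a), its overhead is at most $\bar R$ for large $k$. Lemma 4 then gives
$$-\log\Psi\ge(1-\xi-o(1))\,kE_k.$$

*Converse.* Suppose that, along a subsequence, codes with overhead at most $R(k)$ have $\Psi\le e^{-kE}$ with $E=(1+\xi)E_k$. Inequality (11) with $\varepsilon=0$ gives $E\le I+o(1)$. So $E_k<I$ for large $k$, and
$$\theta^{-1}E\log k=(1+\xi)(R(k)-R^*). \tag{16}$$

By (10), Corollary 1 applies to some class and selection with $x=1/k$ and $\delta=2ke^{-kE}$. Fix a small $\eta>0$ and a large constant $A$. Let $Q$ be maximal with $t_Q\le k/\log k$, and put
$$y_q=\max\Big\{\bar F^-(t_q),\ \frac{(1-\eta)E}{\theta\max(t_q,A)}\Big\},\qquad l_q=k-\lfloor ky_q\rfloor.$$
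For large $A$ we have $y_q<1$. So the $l_q$ are positive and nondecreasing.

The event in (8) says that a $\mathrm{Bin}(k,\bar F^-(t_q))$ variable is at least $\lfloor ky_q\rfloor$. If the first term attains the maximum in $y_q$, this has probability at least $1/2$, because a binomial median is at least the integer part of the mean [15]. Otherwise, by (4), the probability is at least
$$\bar F^-(t_q)^{ky_q}\ge\exp\Big(-(1-\eta)\frac{\theta^-}\theta\Big(1+\frac\sigma A\Big)kE\Big)\ge e^{-(1-\eta/2)kE},$$
provided that $A\ge4\sigma/\eta$. Since $kE\ge ck/\log k$, both bounds exceed $k^3\delta$. Hence (9) holds.

For $t_q\le A$, use $l_q\le kF^-(t_q)+1$. These terms of (9) sum to at least $\int_d^A\bar F/F-o(1)$. For $t_q>A$, use
$$\frac k{l_q}-1\ge\frac{(1-\eta)E}{\theta t_q}-\frac1k.$$
These terms sum to at least $(1-\eta-o(1))\theta^{-1}E\log k-o(1)$. Together with (16), this gives
$$R(k)-R^*\ge(1-\eta-o(1))(1+\xi)(R(k)-R^*)-\int_A^\infty\frac{\bar F}F-o(1).$$
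Choose $\eta$ with $(1-\eta)(1+\xi)>1$, and then take $A$ large. The inequality contradicts $\liminf R(k)>R^*$. Since $\xi$ is arbitrary, part (b) follows. ∎

## Appendix H: Proof of Theorem 3

Fix a small $\eta>0$.

*Achievability.* Let $\bar R=(1+\eta)\log^2k/(2h)$. Use the layered code with $\varepsilon=\bar R/(kb)$ and $E=E_{\max}$. By Lemmas 4 and 5(b), its overhead is at most $\bar R$, and $\Psi=O(k^3e^{-kE_{\max}})$.

Apply (15) with $z=l_0/k$, and then Lemma 1(b):
$$kE_{\max}\ge k\ell^+(w_0)-O(\log^{3/2}k)=kI-(\kappa h+o(1))\,k\varepsilon.$$
Here $\kappa hk\varepsilon=(1+\eta)\kappa\log^2k/(2b)$. Letting $\eta$ tend to zero slowly gives the upper bound with the stated overhead.

*Necessary overhead.* Suppose that $\Psi\le\exp(-kI+O(\log^2k))$, and fix any class $i$. By (10), Corollary 1 applies to some selection for this class with $x=1/k$ and $\delta=\exp(-kI+O(\log^2k))$. By Lemma 1(b), for every sufficiently small constant $\zeta\in(0,1)$,
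$$\ell^-(d+1/k+u)\le I+(1+\eta)hu+O(1/k)\qquad(0\le u\le\zeta).$$
Let $Q$ be maximal with $(Q-1)\tau\le\zeta$, and put
$$u_q=\max\Big\{(q-1)\tau,\ \frac{\log^4k}k\Big\},\qquad l_q=\Big\lceil\frac{(1+2\eta)hku_q}{\log(1/u_q)}\Big\rceil.$$
The $l_q$ are nondecreasing and $l_1\to\infty$. So rounding changes them by a factor $1+o(1)$, uniformly in $q$. If $\zeta$ is small enough, then also $l_q\le(1-\rho)ku_q$.

Now use $\binom kl\ge(k/l)^l$, $F^-\ge1-\rho$ and $t_q\le d+1/k+u_q$. We obtain
$$\begin{aligned}
\Pr\big(\mathrm{Bin}(k,F^-(t_q))=l_q\big)&\ge\Big(\frac{(1-\rho)k}{l_q}\Big)^{l_q}\bar F^-(t_q)^k\\
&\ge\exp\big(l_q\log(1/u_q)-kI-(1+\eta)hku_q-O(1)\big)\\
&\ge\exp\big(-kI+\eta h\log^4k-O(1)\big).
\end{aligned}$$
This exceeds $k^3\delta$, so (8) holds. Since $\log(1/u)/u$ decreases on $(0,1)$, inequality (9) gives
$$R_i\ge\frac{1-o(1)}{(1+2\eta)h}\int_{k^{-1}\log^4k}^{\zeta}\frac{\log(1/u)}u\,du-O(1)=\frac{(1-o(1))\log^2k}{2(1+2\eta)h}.$$
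Since $\eta$ is arbitrary, $R_i\ge(1-o(1))\log^2k/(2h)$ for every $i$.

*Converse.* By (11) with $\varepsilon=0$, we have $\Psi_k(\infty)>0$. Take codes with $\Psi\le2\Psi_k(\infty)$. By the achievability step, they satisfy the hypothesis of the previous step. So (11) applies to them with $\varepsilon=(1-\eta)\log^2k/(2hkb)$, and gives
$$\log\Psi_k(\infty)\ge-kI+(1-\eta-o(1))\frac\kappa{2b}\log^2k.$$
Since $\eta$ is arbitrary and $e^{-kI}=\bar F(d)^k$, the theorem follows. ∎
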